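# An elementary proof for the spectra of random graphs with community structure and arbitrary degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Nadakuditi, and Newman gave a heuristic calculation of the spectrum of a random network with communities and a general degree distribution, finding a continuous band and a few outlying eigenvalues. We prove this description using block inversion of the resolvent. The main step is a short argument that places the extreme eigenvalues of the centered matrix at the edges of the band whenever the mean degree grows faster than $\log n$. It needs no high moments, local laws, or free probability. We also show that the published equation for the outliers requires a correction when the degrees are unequal, and we prove the corrected equation.

## I. Introduction

The eigenvalues of a network carry information about its large-scale organization, and random graph models tell us how to read that information. Communities produce isolated eigenvalues, which are absorbed by the rest of the spectrum when the communities are weak [1]. Unequal degrees deform the rest of the spectrum away from the semicircle [2]. Zhang, Nadakuditi, and Newman [3] treated the two effects together, in a model with $n$ vertices, $q$ communities, and large mean degree $c$. They found a band whose Stieltjes transform $g$ comes from a $q$-dimensional fixed-point equation. Above it they found up to $q$ outliers, at the solutions of $g(z)=1/\alpha_r$, where the $\alpha_r$ are the eigenvalues of the mean matrix.

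Several parts of this picture have rigorous counterparts. Limiting densities are known for inhomogeneous random graphs [4,5], and the reduction of outliers to a $q\times q$ problem is standard [6]. That reduction has been carried out for dense degree-corrected networks [7] and for matrices with a variance profile [8]. Outliers of order $c$ are studied in [9].

The expensive step is to show that the centered matrix has no eigenvalue beyond the band. Bounds obtained by counting long walks [10,11] apply when $c\gg\log n$, but they are expressed through the largest expected degree and in general miss the edge. The recent short treatment of outliers in [12] builds on [11] and assumes equal row variances. For unequal row variances, the true edge has been reached in dense matrices by local laws [13] and by high moments [14]. For sparse matrices one can compare with a Gaussian matrix and then with a free operator [15,16]. Applied directly, this requires $c\gg\log^4 n$.

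Here we replace that step by an induction over principal submatrices and a tail bound for a single row (Section III C). The idea of keeping a real spectral parameter behind a resolvent barrier is due to Batson, Spielman, and Srivastava [17], and was applied to covariance matrices in [18,19]. Our barrier constrains each diagonal entry of the resolvent, by a condition of the kind that appears in Lehner's formula for the edge [20]. We have not found the resulting induction in the literature. The other steps follow familiar lines and are proved in full.

The outcome is Theorems 1–3 below. The formula of [3] for the band holds for every degree distribution with finite mean. The formula for the outliers is not exact in general, because $g$ must be replaced by an average weighted by the eigenvectors of the mean matrix, as in [7,8]. We prove the weighted formula, recover the original one for the community eigenvalues in the examples of [3], and give counterexamples to it elsewhere.

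## II. The model

The model is that of Ball, Karrer, and Newman [21]. Fix $q$. Vertex $i$ carries a vector $k_i\in\mathbb R^q$, all products $k_i\cdot k_j$ are nonnegative, and $c=|n^{-1}\sum_i k_i|$. The adjacency matrix $A$ is symmetric. Its entries on and above the diagonal are independent Poisson variables with means $k_i\cdot k_j/(nc)$.

We measure eigenvalues in units of $\sqrt c$. Put $x_i=k_i/c$ and write

$$
\frac{A}{\sqrt c}=X+\sum_{r=1}^q\alpha_r u_ru_r^T,\qquad X=\frac{A-\mathbb EA}{\sqrt c},
$$

with $\alpha_1\ge\dots\ge\alpha_q\ge0$ and orthonormal $u_r$. The entries of $X$ are centered, and

$$
s_{ij}:=\mathbb EX_{ij}^2=\frac{x_i\cdot x_j}{n},\qquad
\mathbb EX_{ij}^4=\frac{s_{ij}}c+3s_{ij}^2,\qquad
\sum_j s_{ij}\le|x_i|. \tag{1}
$$

All parameters except $q$ may depend on $n$. For the band we assume only the following.

**(A)** The mean degree $c$ tends to infinity. The empirical distribution of the $x_i$ converges weakly to a probability measure $p$, and $n^{-1}\sum_i|x_i|\to\int|x|\,dp<\infty$.

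This covers independent sampling from any distribution with finite mean, including power laws. It implies that the $|x_i|$ are uniformly integrable, and hence that $\max_i|x_i|=o(n)$. Let $K$ be the support of $p$ and $\bar x$ its mean. Then $|\bar x|=1$, and $x\cdot x'\ge0$ for $x,x'\in K$.

For individual eigenvalues we add a second assumption.

**(B)** The set $K$ is compact, $\max_i\operatorname{dist}(x_i,K)\to0$, and $\log n\ll c\ll n$.

The condition $c\ll n$ is the sparsity assumed in [3]. The other conditions exclude known ways in which the picture of a band with $q$ outliers fails. An unbounded degree distribution leaves the band without an edge (see Eq. (12)). Exceptional hubs create outliers of their own [2]. So do degree fluctuations when $c$ is a small multiple of $\log n$ or less, even in the Erdős–Rényi graph [22,23].

Below, $C$ is a constant independent of $n$, and $o_P(\varepsilon_n)$ is a quantity whose ratio to $\varepsilon_n$ tends to zero in probability. The symbol $\preceq$ denotes the positive semidefinite order. Dot products involve no complex conjugation.

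## III. Calculation of the spectrum

Let $G=(z-X)^{-1}$. Let $G^{(i)}$ be the resolvent with row and column $i$ deleted, padded with zeros. Let $w$ be column $i$ of $X$ with its $i$th entry set to zero, so that $w$ is independent of $G^{(i)}$. Block inversion gives

$$
\frac1{G_{ii}}=z-X_{ii}-w^TG^{(i)}w,\qquad
G=G^{(i)}+G_{ii}\,yy^T,\qquad y=e_i+G^{(i)}w. \tag{2}
$$

In particular $Ge_i=G_{ii}y$. We use these identities to find the band, then its edge, and then the outliers.

### A. Spectrum of the centered matrix

Assume (A), and fix $z$ with $\eta=\operatorname{Im}z>0$. The equation to be established is

$$
h=\int\frac{x\,dp(x)}{z-x\cdot h},\qquad h\in\mathbb C^q,\qquad \operatorname{Im}(x\cdot h)\le0\ \text{ for }x\in K. \tag{3}
$$

Given a solution, put $m(x,z)=1/(z-x\cdot h)$. Then $|m|\le1/\eta$ and

$$
\frac1m+Sm=z,\qquad\text{where }(Sf)(x)=\int (x\cdot x')f(x')\,dp(x'). \tag{4}
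$$

*Uniqueness.* We use the imaginary part of a solution as a test function, a standard device for such equations [24]. Let $m,m'$ come from two solutions, possibly equal. Put $v=-\operatorname{Im}m>0$, $v'=-\operatorname{Im}m'>0$, and $\phi=\sqrt{vv'}$. The imaginary part of (4) gives $Sv<v/|m|^2$, and likewise for $v'$. By Cauchy–Schwarz, $S\phi<\phi/|mm'|$.

Let $f\ge0$ be bounded and not almost everywhere zero. Integrate

$$
2f(x)f(x')\le f(x)^2\frac{\phi(x')}{\phi(x)}+f(x')^2\frac{\phi(x)}{\phi(x')}
$$

against $(x\cdot x')\,dp(x)\,dp(x')$. Since $\int fSf\,dp$ is finite, we obtain

$$
\int fSf\,dp<\int\frac{f^2}{|mm'|}\,dp. \tag{5}
$$

But (4) shows that $f=|m-m'|$ satisfies $f/|mm'|\le Sf$. Hence $m=m'$ almost everywhere, and the two solutions coincide. Taking instead $m'=m$ and $f=|m|$ in (5) gives the bound $|h|^2\le\int|m|\,S|m|\,dp<1$.

*Existence and convergence.* We follow the usual resolvent method [25]. Set $H=n^{-1}\sum_jx_jG_{jj}$. This vector is bounded, and $\operatorname{Im}(x_i\cdot H)\le0$ for all $i$.

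Consider the indices $i$ for which $|x_i|$ is below a fixed bound. For these, $\sum_js_{ij}\le C$ and $\max_js_{ij}=o(1)$ uniformly. Given $G^{(i)}$, the form $w^TG^{(i)}w$ has mean $\sum_js_{ij}G^{(i)}_{jj}$ and variance at most

$$
\eta^{-2}\sum_j\mathbb EX_{ij}^4+2\sum_{j,l}s_{ij}s_{il}|G^{(i)}_{jl}|^2
\le\eta^{-2}\sum_j\Bigl(\frac{s_{ij}}c+5s_{ij}^2\Bigr)=o(1).
$$

Here we used $2s_{ij}s_{il}\le s_{ij}^2+s_{il}^2$ and $\|G^{(i)}\|\le1/\eta$. By (2) and the identity $\|Ge_i\|^2=|\operatorname{Im}G_{ii}|/\eta$,

$$
\sum_j|G_{jj}-G^{(i)}_{jj}|=\frac{\|Ge_i\|^2}{|G_{ii}|}\le\frac1\eta .
$$

The conditional mean is therefore $x_i\cdot H+o(1)$. Since also $\mathbb EX_{ii}^2=o(1)$, Eq. (2) gives

$$
\mathbb E\Bigl|G_{ii}-\frac1{z-x_i\cdot H}\Bigr|^2\to0 \tag{6}
$$

uniformly over these indices. For every index, both terms in (6) are at most $1/\eta$ in modulus. Uniform integrability then yields

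$$
H-\frac1n\sum_i\frac{x_i}{z-x_i\cdot H}\to0\quad\text{in probability.}
$$

Every subsequence has a further subsequence along which this convergence is almost sure. Along it, every limit point of $H$ solves (3). Indeed, the sign condition passes to the limit because each point of $K$ is a limit of points $x_i$. The sum passes to the limit by (A), because its denominators have modulus at least $\eta$.

Thus a solution $h$ exists, and by uniqueness $H\to h$ in probability. From (6) we get

$$
\mathbb E|G_{ii}-m(x,z)|^2\to0\quad\text{whenever } i=i(n)\text{ and }x_i\to x\in K. \tag{7}
$$

We also get $n^{-1}\operatorname{Tr}G\to g(z):=\int m(x,z)\,dp(x)$ in probability.

*The limiting measure.* The function $\mathbb EG_{ii}$ is the Stieltjes transform of a probability measure with second moment $\sum_js_{ij}\le|x_i|$. By tightness and (7), for each $x\in K$ there is a probability measure $\rho_x$ with

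$$
m(x,z)=\int\frac{\rho_x(d\lambda)}{z-\lambda}.
$$

It depends weakly continuously on $x$, because its transform is continuous in $x$. It is symmetric, because uniqueness forces $h(-\bar z)=-\overline{h(z)}$.

Hence $g$ is the transform of the probability measure $\rho=\int\rho_x\,dp(x)$, and convergence of transforms gives convergence of the eigenvalue distribution of $X$ to $\rho$. By interlacing, adding a matrix of rank at most $q$ changes the distribution function by at most $q/n$. Finally, integrating $zm=1+(x\cdot h)m$ gives $zg=1+h\cdot h$. So $|g|\le2/|z|$, and Stieltjes inversion gives a density away from zero. We have proved the first part of the result of [3].

**Theorem 1.** *Under (A), Eq. (3) has a unique solution for each $z$ in the upper half-plane. The eigenvalue distributions of $X$ and $A/\sqrt c$ converge weakly in probability to the symmetric probability measure $\rho$ with Stieltjes transform*

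$$
g(z)=\frac{1+h(z)\cdot h(z)}{z}.
$$

*Away from the origin, $\rho$ has density $-(\pi\lambda)^{-1}\operatorname{Im}(h\cdot h)(\lambda+i0)$.*

### B. Examples

The expected degree of a vertex of type $x$, in units of $c$, is asymptotically $x\cdot\bar x$. Suppose this equals 1 throughout $K$. Then (3) is solved by $h=g\bar x$ with $g=1/(z-g)$. Every $m(x,z)$ equals $g(z)$, and $\rho$ is the semicircle law on $[-2,2]$.

Next take two equal groups with vectors $(d_i,\theta_i)$ and $(d_i,-\theta_i)$, where $0\le\theta_i\le d_i$ and both groups use the same list of values. By reflection symmetry and uniqueness, $h_2=0$. Hence

$$
m=\frac1{z-d\,h_1},\qquad h_1=\int\frac{d}{z-d\,h_1}\,dp. \tag{8}
$$

The band depends on the degrees alone.

### C. Edge of the spectral band

From now on assume (A) and (B). By (1) and Cauchy–Schwarz,

$$
\mathbb E|X_{ij}|^r\le Cn^{-1}c^{\,1-r/2},\qquad r=2,3,4. \tag{9}
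$$

We need one tail estimate, which concerns a single row and a deterministic matrix.

**Lemma 1.** *Fix $\delta,L>0$. Let $B\succeq0$ be deterministic, with $B_{jj}\le b_j\le C$ and $\operatorname{Tr}B^2\le Ln$. Then, uniformly in $i$ and $B$,*

$$
\mathbb P\Bigl(|X_{ii}|+w^TBw\ge\sum_js_{ij}b_j+3\delta\Bigr)=o(1/n).
$$

*Proof.* By (9), $\mathbb P(|X_{ii}|\ge\delta)\le C/(nc)$.

The diagonal part of the form is at most $\sum_jb_jX_{ij}^2$. Put $T=(c/\log n)^{1/4}$, which tends to infinity. For large $n$, the mean $\mu\le Cc/n$ of $A_{ij}$ is at most 1. With $\ell=\lceil T\rceil$ we then have

$$
\mathbb P(X_{ij}^2>T^2/c)\le\mathbb P(A_{ij}\ge\ell)\le\mu^\ell/\ell!=o(n^{-2}).
$$

For the last step, use $\ell\ge5$ if $c\le\sqrt n$, and $\ell\ge n^{1/9}$ otherwise. So we may replace $b_jX_{ij}^2$ by $Y_j=b_j\min(X_{ij}^2,T^2/c)$. These variables are independent and lie in $[0,\kappa]$ with $\kappa=CT^2/c$. They satisfy $\mathbb EY_j\le s_{ij}b_j$ and $\sum_j\mathbb EY_j^2\le C/c$. Bernstein's inequality gives

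$$
\mathbb P\Bigl(\sum_j(Y_j-\mathbb EY_j)\ge\delta\Bigr)
\le\exp\Bigl(-\frac{\delta^2}{2\sum_j\mathbb EY_j^2+\kappa\delta}\Bigr)
\le e^{-\sqrt{c\log n}/C}=o(1/n).
$$

For the off-diagonal part $Q=\sum_{j\ne l}B_{jl}w_jw_l$, expand $\mathbb EQ^4$. Each term is a loopless multigraph with four edges, and it vanishes unless every vertex has degree at least two. If there are $k$ vertices, then $k\le4$, and (9) bounds the expected product of the $w$'s in modulus by $Cn^{-k}c^{k-4}$.

If $k\le3$, some edge is repeated. Since $|B_{jl}|\le C$, the absolute products of entries of $B$ sum to at most $Cn^{k-2}\operatorname{Tr}B^2$. If $k=4$, the graph is a four-cycle or two double edges, and by Cauchy–Schwarz the sum is at most $(\operatorname{Tr}B^2)^2$. Thus

$$
\mathbb EQ^4\le \frac C{nc}+\frac C{n^2}=o(1/n),
$$

and Markov's inequality completes the proof. ∎

The next lemma is the main step.

**Lemma 2.** *Fix real $z$ and $\delta>0$. Suppose that for large $n$ there are deterministic $a_i,b_i\in(0,C]$ with*

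$$
\frac1{b_i}+\sum_js_{ij}b_j\le z-3\delta,\qquad
b_i^2\Bigl(1+\sum_js_{ij}a_j\Bigr)\le a_i \tag{10}
$$

*for all $i$. Then $\mathbb P(\|X\|<z)\to1$.*

*Proof.* For a set $U$ of vertices, let $X_U$ be the principal submatrix on $U$. Let $G_U(t)=(t-X_U)^{-1}$, padded with zeros. Call $t\ge z$ *admissible for $U$* if

$$
t-X_U\succ0\qquad\text{and}\qquad G_U(t)_{jj}\le b_j\ \text{ for all }j\in U.
$$

Above the spectrum of $X_U$, the matrix $G_U(t)$ decreases continuously to zero. Its trace diverges as $t$ comes down to the top eigenvalue. The admissible values therefore form a closed half-line $[\tau_U,\infty)$. Put $R_U=G_U(\tau_U)$, with $\tau_\emptyset=z$ and $R_\emptyset=0$.

By (2), $0\preceq G_{U\setminus i}(t)\preceq G_U(t)$ whenever $t-X_U\succ0$. Hence $\tau_{U\setminus i}\le\tau_U$.

We claim that

$$
\mathbb E\|R_Ue_i\|^2\le a_i\qquad\text{for all }U\text{ and all }i\in U. \tag{11}
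$$

Apply (2) to $X_U$ at the point $\tau_U$. This gives

$$
\|R_Ue_i\|^2=(R_U)_{ii}^2\bigl(1+\|G_{U\setminus i}(\tau_U)w\|^2\bigr)
\le b_i^2\bigl(1+\|R_{U\setminus i}w\|^2\bigr).
$$

The inequality holds because lowering $t$ from $\tau_U$ to $\tau_{U\setminus i}$ increases the positive eigenvalues of $G_{U\setminus i}(t)$ and leaves its eigenvectors fixed. Now $R_{U\setminus i}$ is independent of $w$, so

$$
\mathbb E\|R_Ue_i\|^2\le b_i^2\Bigl(1+\sum_{j\in U\setminus i}s_{ij}\,\mathbb E\|R_{U\setminus i}e_j\|^2\Bigr).
$$

Induction on $|U|$, with the second condition in (10), proves (11).

Write $\tau$ and $R$ for the quantities belonging to the full vertex set. By (11) and Markov's inequality,

$$
\mathbb P(\operatorname{Tr}R^2>Ln)\le C/L,
$$

with $C$ independent of $L$. For each $i$, let $\sigma_i$ be the least $t$ that is admissible for the complement of $i$ and satisfies $\operatorname{Tr}G^{(i)}(t)^2\le Ln$. The matrix $B_i=G^{(i)}(\sigma_i)$ is independent of row $i$ and obeys the bounds required in Lemma 1.

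Suppose that $\tau>z$ and $\operatorname{Tr}R^2\le Ln$. By minimality of $\tau$, some $i$ has $R_{ii}=b_i$. Since $0\preceq G^{(i)}(\tau)\preceq R$, we have $\sigma_i\le\tau$, and so $B_i\succeq G^{(i)}(\tau)$. Equations (2) and (10) now give

$$
X_{ii}+w^TB_iw\ \ge\ X_{ii}+w^TG^{(i)}(\tau)w\ =\ \tau-\frac1{b_i}\ \ge\ \sum_js_{ij}b_j+3\delta .
$$

By Lemma 1, applied conditionally on $B_i$, the leftmost expression reaches the rightmost with probability $o(1/n)$. Summing over $i$ yields $\mathbb P(\tau>z)\le C/L+o(1)$.

As $L$ is arbitrary, $\tau=z$ with probability tending to one, and then $z-X\succ0$. The same proof applies to $-X$. ∎

It remains to choose $a_i$ and $b_i$. First take a constant $\Lambda\ge1$ bounding all row sums $\sum_js_{ij}$. Then (10) holds with $a_i=1$, $b_i=1/(2\Lambda)$, $z=2\Lambda+1$, and $\delta=1/6$. So $\rho$ has bounded support, and we denote its upper edge by $\lambda_+$.

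Almost every $\rho_x$ is supported in $[-\lambda_+,\lambda_+]$, and by continuity this holds for every $x\in K$. Equation (4) therefore extends to real $t>\lambda_+$. By symmetry,

$$
t\,m(x,t)=\int\frac{t^2}{t^2-\lambda^2}\,\rho_x(d\lambda),
$$

so $t\,m(x,t)$ is at least 1 and is nonincreasing in $t$. In particular $t>Sm\ge x\cdot\bar x/t$, which gives

$$
\lambda_+^2\ge\sup_{x\in K}x\cdot\bar x\ge1. \tag{12}
$$

This inequality uses only (A) and the finiteness of $\lambda_+$. A bounded limiting degree distribution is thus necessary for the band to have an edge.

Now fix $t>\lambda_+$ and put $b(x)=m(x,t)$ and $a(x)=-2\,\partial_tm(x,t)$. Both functions are positive and continuous on $K$. Equation (4) and its derivative read

$$
1/b+Sb=t,\qquad b^2(2+Sa)=a.
$$

Let $\hat x_i$ be a point of $K$ nearest to $x_i$. For continuous $f$ on $K$, assumptions (A) and (B) give

$$
\sum_js_{ij}f(\hat x_j)=(Sf)(\hat x_i)+o(1)
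$$

uniformly in $i$. Hence $a_i=a(\hat x_i)$ and $b_i=b(\hat x_i)$ satisfy (10) with $z=t+4\delta$, for any $\delta>0$ and large $n$. This bounds $\|X\|$ from above, and Theorem 1 gives the matching lower bound.

**Theorem 2.** *Under (A) and (B), $\|X\|\to\lambda_+$ in probability.*

### D. Spectrum of the adjacency matrix

Put $m_i(z)=m(\hat x_i,z)$ and $D(z)=\operatorname{diag}(m_i(z))$. We first show that $G$ may be replaced by $D$ in the direction of any deterministic real unit vector $u=u(n)$.

*Nonreal $z$.* Fix $z$ with $\eta=\operatorname{Im}z>0$. By (7) and compactness, $\max_i\mathbb E|G_{ii}-m_i|^2\to0$. Let $\xi_i=w^TG^{(i)}u$. Given $G^{(i)}$, this variable has mean zero and second absolute moment at most $C/n$. By (2), $(Gu)_i=G_{ii}(u_i+\xi_i)$, where $u_i$ denotes a coordinate of $u$. Hence

$$
\Delta:=u^T(G-D)u=\sum_iu_im_i\xi_i+\sum_iu_i(G_{ii}-m_i)(u_i+\xi_i).
$$

By Cauchy–Schwarz, the last sum has expected modulus at most

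$$
o(1)\sum_i|u_i|\bigl(|u_i|+n^{-1/2}\bigr)=o(1).
$$

Since $|\Delta|\le2/\eta$, it follows that

$$
\mathbb E|\Delta|^2=\sum_iu_im_i\,\mathbb E[\xi_i\bar\Delta]+o(1).
$$

Let $\Delta_i=u^T(G^{(i)}-D)u$. Then $\mathbb E[\xi_i\bar\Delta_i]=0$, while (2) gives

$$
|\Delta-\Delta_i|=|(Gu)_i|\,|u_i+\xi_i|\le|u_i+\xi_i|/\eta.
$$

Therefore $|\mathbb E[\xi_i\bar\Delta]|\le Cn^{-1/2}(|u_i|+n^{-1/2})$. Summing over $i$ shows that $\mathbb E|\Delta|^2\to0$.

*Real $z$.* The function $\Delta$ is the Stieltjes transform of a signed measure $\nu$, namely the spectral measure of $X$ at $u$ minus $\sum_iu_i^2\rho_{\hat x_i}$. This measure has mass zero, first moment $u^TXu$, and total variation at most 2.

Fix $\gamma>0$. By Theorem 2, with probability tending to one $\nu$ is supported in $I=[-\lambda_+-\gamma/2,\ \lambda_++\gamma/2]$. The functions $\lambda\mapsto1/(z-\lambda)$ with nonreal $z$ span a dense subspace of $C(I)$. So $\int f\,d\nu\to0$ in probability for each $f\in C(I)$, and by a finite net this holds uniformly over compact subsets of $C(I)$.

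Expanding $1/(z-\lambda)$ gives

$$
z^3\Delta(z)=z\,u^TXu+\int\frac{z\lambda^2}{z-\lambda}\,\nu(d\lambda).
$$

For $z\ge\lambda_++\gamma$ the integrands are uniformly bounded and equicontinuous on $I$. Also $\mathbb E(u^TXu)^2\le C/n=o(1/c)$. Thus, for any deterministic sequence $z=z(n)$,

$$
u^T\bigl(G(z)-D(z)\bigr)u=o_P(z^{-3})\qquad\text{if }\lambda_++\gamma\le z\le C\sqrt c. \tag{13}
$$

*The outliers.* Let $V$ be the $n\times q$ matrix whose columns are the vectors $\sqrt{\alpha_r}\,u_r$ of Section II, so that $A/\sqrt c=X+VV^T$. For $z>\lambda_+$ define $M(z)=V^TD(z)V$. Its entries are

$$
M_{rs}(z)=\sqrt{\alpha_r\alpha_s}\,\sum_i\frac{u_{ri}u_{si}}{z-\hat x_i\cdot h(z)}. \tag{14}
$$

Let $\mu_r(z)$ be its $r$th largest eigenvalue. This is continuous in $z$ and at most $\alpha_1/(z-\lambda_+)$. Moreover $z\mu_r(z)$ is nonincreasing, because each $zm_i(z)$ is. The equation

$$
\mu_r(z)=1 \tag{15}
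$$

therefore has at most one root above $\lambda_+$. Call that root $z_r$, and set $z_r=\lambda_+$ if there is none. Then $z_r\le\lambda_++\alpha_1\le C\sqrt c$, and

$$
\mu_r(z)\le z_r/z\ \text{ for }z>z_r,\qquad
\mu_r(z)\ge z_r/z\ \text{ for }\lambda_+<z<z_r. \tag{16}
$$

Apply (13) to the vectors $u_r$ and their normalized pairwise sums. This bounds the compression of $G-D$ to their span by $o_P(z^{-3})$ in norm. Since $D\succeq1/z$, we obtain, for $z$ as in (13),

$$
(1-\omega z^{-2})M\preceq V^TGV\preceq(1+\omega z^{-2})M,\qquad0\le\omega=o_P(1). \tag{17}
$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A/\sqrt c$. For $z>\|X\|$, the matrix $z-X-VV^T$ is congruent to $1-G^{1/2}VV^TG^{1/2}$. By Sylvester's law of inertia, $\lambda_r>z$ exactly when the $r$th eigenvalue of $V^TG(z)V$ exceeds 1.

Fix $\varepsilon>0$ and take $z=z_r+\varepsilon/z_r$, which stays a positive distance above $\lambda_+$. By (16) and (17), the $r$th eigenvalue of $V^TGV$ is at most

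$$
\frac{1+\omega z_r^{-2}}{1+\varepsilon z_r^{-2}}.
$$

This is below 1 with probability tending to one, and then $\lambda_r\le z_r+\varepsilon/z_r$.

For the lower bound, pass to a subsequence on which either $z_r\to\lambda_+$ or $z_r-\lambda_+$ is bounded away from zero. In the first case, Theorem 1 already gives $\lambda_r\ge\lambda_+-o_P(1)$. In the second, take $z=z_r-\varepsilon/z_r$, with $\varepsilon$ small enough that $z\ge z_r/2$ and $z$ stays a positive distance above $\lambda_+$. The $r$th eigenvalue of $V^TGV$ is then at least

$$
\frac{1-4\omega z_r^{-2}}{1-\varepsilon z_r^{-2}}.
$$

This exceeds 1 with probability tending to one, and then $\lambda_r>z_r-\varepsilon/z_r$.

Finally, $VV^T$ is positive semidefinite of rank at most $q$, so $-\|X\|\le\lambda_n\le\lambda_{q+1}\le\|X\|$. Together with Theorems 1 and 2, this completes the description.

**Theorem 3.** *Under (A) and (B), with $z_r$ defined by (14) and (15), the eigenvalues of $A/\sqrt c$ satisfy*

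$$
\lambda_r=z_r+o_P(1/z_r)\qquad(1\le r\le q).
$$

*Moreover, $\lambda_{q+1}\to\lambda_+$ and $\lambda_n\to-\lambda_+$ in probability.*

The $\alpha_r$ may coincide, vanish, or grow at different rates. An eigenvalue of $A$ of order $c$ is located to within $o_P(1)$.

### E. Examples

The equation $g(z_r)=1/\alpha_r$ of [3] amounts to replacing $D$ by $g$ times the identity. Its derivation treats the eigenvectors of $X$ as uniformly oriented, which they need not be when the degrees differ.

When the expected degrees are equal, $m_i=g$ and the replacement is exact. Then $z_r=\alpha_r+1/\alpha_r$ for $\alpha_r>1$, and $z_r=2$ otherwise. For $k_i=(c,\pm\theta)$ with $\theta^2>c^{3/2}$ we recover the values in [3]:

$$
\sqrt c\,z_1=c+1,\qquad \sqrt c\,z_2=\frac{\theta^2}c+\frac{c^2}{\theta^2}.
$$

Now return to the two groups of Eq. (8). Let $d_i$ take the values $2/3$ and $4/3$ equally often, as in the numerical example of [3]. Write $m_-$ and $m_+$ for the corresponding values of $m$, so that $g=(m_-+m_+)/2$. Above the band $h_1>0$, and hence $m_-<m_+$. The vectors $u_1$ and $u_2$ are proportional to $(d_i)$ and $(\pm\theta_i)$, and $M$ is diagonal by symmetry.

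If all $\theta_i$ are equal, then $u_{2i}^2=1/n$ and $M_{22}=\alpha_2g$. The formula of [3] for the community eigenvalue is therefore correct. For the leading eigenvalue, however,

$$
M_{11}=\alpha_1\frac{m_-+4m_+}5,\qquad\alpha_1=\frac{10}9\sqrt c.
$$

Equation (8) gives $m=z^{-1}+d\,z^{-3}+O(z^{-5})$, so $z_1=\alpha_1+6/(5\alpha_1)+O(\alpha_1^{-3})$. By Theorem 3, the largest eigenvalue of $A$ is

$$
\frac{10}9c+\frac{27}{25}+o_P(1).
$$

The unweighted equation gives $9/10$ in place of $27/25$, a difference too small to see in a plot of the whole spectrum.

The discrepancy can also occur at leading order. Take $\theta_i=\beta c^{-1/4}d_i$ with $\beta$ fixed, which is a degree-corrected block model. Then $\alpha_2=10\beta^2/9$ and

$$
M_{22}=\alpha_2\frac{m_-+4m_+}5>\alpha_2\,g .
$$

If $\alpha_2>\lambda_+$, then both $M_{22}=1$ and $\alpha_2g=1$ have roots above the band, because $g\ge1/z$. These roots are distinct and independent of $n$. The unweighted equation thus misplaces the second eigenvalue of $A$ by a fixed positive multiple of $\sqrt c$.

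### F. Detectability of communities

By Theorem 3, the $r$th eigenvalue stays above the band precisely when $z_r$ stays away from $\lambda_+$. Hold $p$, the $\hat x_i$, and the vectors $u_r$ fixed. Decreasing the $\alpha_r$ can only decrease each $z_r$, because $M$ has the same nonzero eigenvalues as $D^{1/2}VV^TD^{1/2}$. The roots reach the edge in the order $z_q,z_{q-1},\dots$, possibly with ties. The $r$th is lost when $\lim_{z\downarrow\lambda_+}\mu_r(z)\le1$.

Since $D\succeq1/z$, we have $z_r\ge\alpha_r$. Testing the mean matrix on the constant vector gives $\alpha_1\ge\sqrt c$, so the first outlier is never lost.

The others are lost at positive strength if their eigenvectors are spread out. Suppose that $u_{si}^2\le\Gamma/n$ for all $s\ge r$ and all $i$. For fixed $z>\lambda_+$, the min–max principle gives

$$
\mu_r(z)\le\sum_{s\ge r}M_{ss}(z)\le q\Gamma\alpha_r\bigl(g(z)+o(1)\bigr).
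$$

As $g(z)\le2/\lambda_+$, we get $z_r\to\lambda_+$ whenever $\limsup\alpha_r<\lambda_+/(2q\Gamma)$. These are the $q-1$ transitions predicted in [3].

In the example with two degrees, numerical solution of (8) gives $\lambda_+\approx2.169$, with $m_-\approx0.633$ and $m_+\approx1.012$ at the edge. For constant $\theta_i$ the transition falls at $\alpha_2\approx1.22$, in agreement with [3]. For $\theta_i$ proportional to $d_i$ it falls at $\alpha_2\approx1.07$, although the band is the same.

## IV. Conclusions

We have proved the formula of Zhang, Nadakuditi, and Newman for the spectral band, together with a corrected formula for the eigenvalues above it. The band requires only a diverging mean degree and a degree distribution with finite mean. The outliers require assumption (B) as well. We make no claim about individual eigenvalues in any internal gaps of the band.

The simplification lies in Lemma 2. Stopping the spectral parameter when a diagonal entry of the resolvent reaches its barrier gives a quantity that is monotone under deletion of vertices. One induction then controls the resolvent in mean square, and an estimate for a single row locates the edge.

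## References

[1] R. R. Nadakuditi and M. E. J. Newman, Graph spectra and the detectability of community structure in networks. *Phys. Rev. Lett.* **108**, 188701 (2012).

[2] R. R. Nadakuditi and M. E. J. Newman, Spectra of random graphs with arbitrary expected degrees. *Phys. Rev. E* **87**, 012803 (2013).

[3] X. Zhang, R. R. Nadakuditi, and M. E. J. Newman, Spectra of random graphs with community structure and arbitrary degrees. *Phys. Rev. E* **89**, 042816 (2014). Our comparisons refer to the arXiv version of October 2013.

[4] Y. Zhu, A graphon approach to limiting spectral distributions of Wigner-type matrices. *Random Struct. Algorithms* **56**, 251–279 (2020).

[5] A. Chakrabarty, R. S. Hazra, F. den Hollander, and M. Sfragara, Spectra of adjacency and Laplacian matrices of inhomogeneous Erdős–Rényi random graphs. arXiv:1807.10112.

[6] F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227**, 494–521 (2011).

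[7] H. Tiomoko Ali and R. Couillet, Spectral community detection in heterogeneous large networks. arXiv:1611.01096.

[8] J. Bigot and C. Male, Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile. arXiv:1907.07753.

[9] A. Chakrabarty, S. Chakraborty, and R. S. Hazra, Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs. arXiv:1911.08244.

[10] F. Benaych-Georges, C. Bordenave, and A. Knowles, Spectral radii of sparse random matrices. arXiv:1704.02945.

[11] R. Latała, R. van Handel, and P. Youssef, The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* **214**, 1031–1080 (2018).

[12] R. Geng, Z. He, D.-Z. Liu, and G. Zou, BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.

[13] O. Ajanki, L. Erdős, and T. Krüger, Universality for general Wigner-type matrices. *Probab. Theory Relat. Fields* **169**, 667–727 (2017).

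[14] D. Cheliotis and M. Louvaris, The limit of the operator norm for random matrices with a variance profile. arXiv:2404.13795.

[15] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34** (2024).

[16] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[17] J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721 (2012).

[18] N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**, 3081–3111 (2013).

[19] D. Chafaï and K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields* **170**, 847–889 (2018).

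[20] F. Lehner, Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453–486 (1999).

[21] B. Ball, B. Karrer, and M. E. J. Newman, An efficient and principled method for detecting communities in networks. *Phys. Rev. E* **84**, 036103 (2011).

[22] F. Benaych-Georges, C. Bordenave, and A. Knowles, Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. arXiv:1704.02953.

[23] J. Alt, R. Ducatez, and A. Knowles, Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* **49**, 1347–1401 (2021).

[24] O. Ajanki, L. Erdős, and T. Krüger, Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* **261** (2019).

[25] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer (2010).
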